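# Small Jumps and the Limits of Discrete Randomization in the War of Attrition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Décamps, Gensbittel, and Mariotti (2022) prove that, in a war of attrition driven by a linear diffusion, players with different stand-alone exit thresholds can randomize only at isolated states above their stopping regions. We determine when this remains true if upward jumps are added to a Brownian motion with drift. We assume a completely monotone Lévy density $\pi$ and smooth costs of waiting that decrease in the state. Discreteness holds for all such games if and only if $\int^\infty d\xi/\Theta(\xi)=\infty$, where $\Theta(\xi)=\int_0^\infty(\xi z-\sin\xi z)\pi(z)\,dz$. If the integral converges, however small the jump intensity, players with sufficiently close stand-alone thresholds have a continuum of Markov-perfect equilibria of a different kind. Randomization thresholds accumulate at an interior state, below which both players concede at positive hazard rates. We also find the sharp order of the distance to this state. For tempered stable jumps of index $\gamma$, discreteness fails exactly when $\gamma>1$, and the smallest possible distance is of order $\Delta^{\gamma-1}$ for an asymmetry $\Delta$.

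## 1 Introduction

In the textbook war of attrition, each player concedes at the hazard rate that makes the opponent indifferent, and the prize is dissipated. This prediction is fragile under Brownian uncertainty. Georgiadis, Kim, and Kwon (2022) show that Markov equilibria in hazard rates disappear when firms have different liquidation values. Décamps, Gensbittel, and Mariotti (2022), henceforth DGM, show that attrition can still occur, but only in a discrete form. Above their stopping regions, asymmetric players randomize at isolated, alternating thresholds. DGM's testable implications, such as kinked and negatively comoving firm values, rest on this theorem.

We ask whether the theorem extends to market conditions that also jump. We keep the Brownian component and add upward jumps with a completely monotone density. Market conditions thus still deteriorate continuously, and cannot skip a threshold on the way down. We assume that each player's cost of waiting is smooth and decreases as market conditions improve.

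Theorem 1 shows that, above the stopping regions, each Markov-perfect equilibrium between asymmetric players has one of two forms. It is either *discrete*, as in DGM, or a *cascade*. In a cascade, alternating thresholds accumulate at a state $x^*$, below which both players use positive hazard rates and earn exactly their exit payoffs. Cascades require
$$\int_1^\infty\frac{d\xi}{\Theta(\xi)}<\infty,\qquad \Theta(\xi)\equiv\int_0^\infty(\xi z-\sin\xi z)\,\pi(z)\,dz.\tag{1}$$
DGM's conclusion therefore extends to all jumps in our class that have finite variation, and to some that have infinite variation.

Theorem 2 shows that it extends no further within this class. Under (1), if the stand-alone thresholds are close enough, given bounds on payoffs, there is a continuum of cascades. Moreover, *every* equilibrium that leaves both players small rents is a cascade. Condition (1) is unchanged when $\pi$ is multiplied by a positive constant. An arbitrarily weak jump component can thus overturn discreteness, even with the payoffs of the standard duopoly model.

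### Related Literature

Hendricks, Weiss, and Wilson (1988) characterize equilibria with deterministic payoffs. Our continuum resembles the classical family indexed by one player's probability of conceding at once. For diffusions, Murto (2004) studies pure equilibria and Steg (2015) constructs symmetric mixed ones. Christensen and Schultz (2024) and Décamps, Gensbittel, and Mariotti (2024) prove general existence theorems. Stopping games for Lévy processes are studied by Pérez, Rodosthenous, and Yamazaki (2021) and Aspirot, Mordecki, and Sosa (2024), who focus on threshold strategies.

We borrow from DGM the description of strategies, the arguments for Proposition 1(i), and the idea of testing accumulation through a recursion for the gaps between thresholds. Their recursion intersects tangent lines, as in dual billiards, where orbits can converge to the boundary of a rough table (Boyland (1996), following Halpern (1977)). Here accumulation occurs with analytic payoffs. The recursion is also nonlocal, as each gap depends on all earlier ones. Our main technical step is a two-sided estimate for it.

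Sections 2–3 set up the game, Section 4 states this estimate, and Section 5 gives the main results. Proofs are in Appendices A–C.

## 2 The Model

### 2.1 A War of Attrition with Upward Jumps

Market conditions follow a Lévy process $X$ with generator
$$\mathcal Lf(x)=bf'(x)+\frac{\sigma^2}2f''(x)+\int_0^\infty[f(x+z)-f(x)-zf'(x)]\,\pi(z)\,dz.$$
Throughout, $\sigma>0$, and $\pi\not\equiv0$ is completely monotone with $\int_0^\infty(z\wedge z^2)\pi(z)\,dz<\infty$. This covers exponential, gamma, and tempered stable jumps.

Players $i=1,2$ observe $X$ and discount at rate $r>0$. We write $j$ for the opponent of $i$. If they concede at times $\tau^1$ and $\tau^2$, player $i$ obtains
$$\mathbf E_x\big[1_{\{\tau^i\le\tau^j\}}e^{-r\tau^i}R^i(X_{\tau^i})+1_{\{\tau^i>\tau^j\}}e^{-r\tau^j}G^i(X_{\tau^j})\big],$$
with a zero payoff if nobody concedes.

### 2.2 Technical Assumptions

**Properties of $X$.** Let $\Phi>0$ solve $\mathbf E_0[e^{-\Phi X_1}]=e^r$, and let $\phi(x)\equiv e^{-\Phi x}$. Denote by $\tau_a$ and $\tau_S$ the hitting times of a point and of a set. Then $e^{-rt}\phi(X_t)$ is a martingale, and $\mathbf E_x[e^{-r\tau_a}]=\phi(x-a)$ for $x\ge a$.

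Let $W$ be the $r$-scale function of $-X$. We use three known facts.

**F1** (Kuznetsov, Kyprianou, and Rivero (2012)). $W$ is continuous, vanishes over $(-\infty,0]$, and has $W'(0+)=2/\sigma^2$. The $r$-resolvent of $X$ has density $u(y-x)$, where $u(v)=u(0)e^{\Phi v}-W(v)$. If $X$ is killed on leaving $(x_-,x_+)$, the density becomes
$$\mathcal G(x,y)=\frac{W(x_+-x)W(y-x_-)}{W(x_+-x_-)}-W(y-x).$$

**F2** (Loeffen (2009)). Because $\pi$ is completely monotone, so is $u$ over $(0,\infty)$. Hence $W$ is smooth there, and $w\equiv W'-\Phi W=\Phi u-u'$ is positive, bounded, and nonincreasing.

**F3** (Barlow (1988); Bertoin (1996, Chapter V)). $X$ has jointly continuous occupation densities $L^y_t$. They satisfy $\mathbf E_x\int_0^\infty e^{-rt}dL_t^y=u(y-x)$, and $L^x_t>0$ for all $t>0$, $\mathbf P_x$-almost surely.

For a measure $\mu$, we write $A^\mu_t\equiv\int L_t^y\,\mu(dy)$.

**Assumptions on payoffs.** Fix $g(x)\equiv e^{\theta_-x}+e^{\theta_+x}$, where $\theta_-\le0<\theta_+$ and $\mathbf E_0[e^{\theta_\pm X_1}]<e^r$. Let $c^i\equiv rR^i-\mathcal LR^i$ be player $i$'s flow cost of waiting.

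**A1** $R^i$ is $\mathcal C^2$, and $R^i/g$ and $c^i/g$ are bounded.

**A2** $c^i$ is $\mathcal C^1$, has a negative derivative, and changes sign.

**Lemma 1.** *The function $H^i\equiv-(R^{i\prime}+\Phi R^i)$ has a positive derivative and a unique zero $x_{R^i}$. This point is the unique maximizer of $R^i/\phi$, and the maximum $k_0^i$ is positive. The stand-alone value $V^i(x)\equiv\sup_\tau\mathbf E_x[e^{-r\tau}R^i(X_\tau)]$ equals $R^i$ below $x_{R^i}$ and $k_0^i\phi$ above it, and $e^{-rt}V^i(X_t)$ is a supermartingale.*

The last assumption is the counterpart of DGM's assumptions on the winner's payoff.

**A3** $G^i\ge V^i$ is continuous, $G^i/g$ is bounded, and $e^{-rt}G^i(X_t)$ is a supermartingale. For some $\alpha^i\in[-\infty,x_{R^i})$, $G^i(x)>V^i(x)$ if and only if $x>\alpha^i$.

We maintain A1–A3. We measure asymmetry by $\Delta\equiv|x_{R^1}-x_{R^2}|$.

### 2.3 A Running Example: Exit in Duopoly

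Each firm earns $e^{X_t}$ as a duopolist and $me^{X_t}$ as a monopolist, where $m>1$. Firm $i$ receives $l^i>0$ when it exits. Assume $\mathbf E_0[e^{X_1}]<e^r$, and let $E(x)\equiv e^x/(r-\ln\mathbf E_0[e^{X_1}])$ be the value of perpetual duopoly profits. Net of $E$, payoffs are
$$R^i=l^i-E,\qquad G^i=(m-1)E+V^i(\cdot+\ln m).$$
Here $c^i(x)=rl^i-e^x$ and $\Delta=|\ln(l^1/l^2)|$. The function $V^i+E$ is constant up to $x_{R^i}$ and strictly increasing afterwards. It follows that A1–A3 hold with $g(x)=1+e^x$ and $\alpha^i=x_{R^i}-\ln m$.

## 3 Mixed Strategies and Equilibrium Concept

Following DGM, we define a *Markov strategy* as a closed set $S^i$ together with a Radon measure $\mu^i$ over $\mathbb R\setminus S^i$. Given the path of $X$, player $i$ has not conceded by time $t$ with probability
$$\Lambda^i_t\equiv1-\Gamma_t^i\equiv1_{\{t<\tau_{S^i}\}}\exp(-A_t^{\mu^i}),\qquad\Lambda^i_{0-}\equiv1.$$
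With our normalization of local time, a density of $\mu^i$ is a hazard rate. The players randomize independently.

Against $(\mu^j,S^j)$, a stopping time $\tau$ yields $\mathbf E_x[Y^i_\tau]$, where
$$Y^i_t\equiv\int_{[0,t)}e^{-rv}G^i(X_v)\,d\Gamma_v^j+e^{-rt}\Lambda^j_{t-}R^i(X_t).$$
The strategy $(\mu^i,S^i)$ yields $\int_0^1\mathbf E_x[Y^i_{\tau^i(p)}]\,dp$, where $\tau^i(p)\equiv\inf\{t:\Gamma^i_t>p\}$. A pair of Markov strategies is a *Markov-perfect equilibrium* (MPE) if this payoff equals $J^i(x)\equiv\sup_\tau\mathbf E_x[Y_\tau^i]$ for all $i$ and $x$.

Given an MPE, define
$$s\equiv\sup(S^1\cup S^2),\qquad D^i\equiv J^i-R^i,\qquad Z^i\equiv\{x>s:D^i(x)=0\},$$
with $\sup\emptyset=-\infty$.

**Proposition 1.** *In any MPE, the following hold.*

*(i) $V^i\le J^i\le G^i$, with $J^i=R^i$ over $S^i$ and $J^i=G^i$ over $S^j$. Moreover, $s\le x_{R^1}\vee x_{R^2}$ and $\operatorname{supp}\mu^i\cap(s,\infty)\subset Z^i\subset(s,x_{R^i}]$.*

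*(ii) Let $\nu^j\equiv(G^i-J^i)\mu^j$. For some $k^i\ge k_0^i$,*
$$J^i(x)=k^i\phi(x)-\int W(y-x)\,\nu^j(dy),\qquad x>s.\tag{2}$$
*This also holds at $x=s$ if $s>-\infty$ and $\mu^j((s,\infty))<\infty$.*

We call $\rho^i\equiv k^i-k_0^i$ the *rent* of player $i$, because $J^i-V^i=\rho^i\phi$ above $x_{R^1}\vee x_{R^2}$.

## 4 The Spacing of Thresholds

### 4.1 Heuristics

Suppose that thresholds are a small distance $d$ apart. Jumps larger than $d$ rarely occur while $X$ travels from one threshold to the next. Their compensation, however, acts as a downward drift of size $\int_d^\infty z\pi(z)\,dz$. To keep the players indifferent against this drift, each gap must be shorter than the one above it. If gaps shrink fast enough, their sum is finite. Both players are then indifferent at the limit point, and hazard rates can take over. The next result gives the exact order of the shrinkage.

### 4.2 A Two-Sided Estimate

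Define
$$K(d)\equiv\int_0^\infty z(z\wedge d)^2\pi(z)\,dz,\qquad N(d)\equiv\int_0^d\frac{v\,dv}{K(v)}.$$
The function $K$ is increasing, $K(d)/d^2$ is nonincreasing, and $K(d)/d\to0$ as $d\to0$. In particular, $N(td)\ge t^2N(d)$ for $t\in(0,1]$.

Write $\asymp$ for equality up to constant factors. Because $t-\sin t\asymp t(t\wedge1)^2$, we have $\Theta(\xi)\asymp\xi^3K(1/\xi)$. Hence $N(d)\asymp\int_{1/d}^\infty d\xi/\Theta(\xi)$, and (1) holds if and only if $N$ is finite. This requires $\int_0^1z\pi(z)\,dz=\infty$, since otherwise $K(d)=O(d^2)$.

Drop the player index. An *excess function* is a nonnegative function over a half-line $(s,\infty)$, $s\ge-\infty$, of the form
$$D(x)=k\phi(x)-\int W(y-x)\,\nu(dy)-R(x),\tag{3}$$
where $\nu\ge0$ is a Radon measure over $(s,\infty)$ whose support is bounded above. By Proposition 1, each $D^i$ is an excess function.

Fix a compact interval $I$. Positive constants $C$ and $\delta$ may change from line to line. They depend only on $X$, $r$, $g$, on bounds for $I$, $k$, $R/g$, and $c/g$, and on positive upper and lower bounds for $-c'$ within distance 1 of $I$.

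**Proposition 2.** *Let $q_+>q_-$ be zeros in $I$ of an excess function. Suppose that, in a neighborhood of $[q_-,q_+]$, $\nu$ is carried by one point $q_0\in(q_-,q_+)$. Let $d\equiv q_+-q_0$ and $d'\equiv q_0-q_-$. If $d\le\delta$, then*
$$d-d'\le CK(d)\qquad\text{and}\qquad\int_{d'}^d\frac{v\,dv}{K(v)}\le Cd.\tag{4}$$
*If, in addition, $\int_0^1z\pi(z)\,dz=\infty$, then*
$$d-d'\ge K(d)/C\qquad\text{and}\qquad\int_{d'}^d\frac{v\,dv}{K(v)}\ge d/C.\tag{5}$$

## 5 Main Results

### 5.1 The Two Forms of Equilibrium

**Theorem 1.** *If $\Delta>0$, then every MPE has exactly one of the following forms.*

1. ***Discrete.*** *The sets $Z^1$ and $Z^2$ are disjoint. Their union is an empty, finite, or infinite sequence $q_1>q_2>\cdots$ that alternates between them and has no accumulation point in $(s,\infty)$.*

2. ***Cascade.*** *For some $x^*>s$, $Z^1\cap Z^2=(s,x^*]$. The other points of $Z^1\cup Z^2$ form an infinite alternating sequence $q_n\downarrow x^*$. For $n\ge2$, $q_n\in Z^i$ is an atom of $\mu^i$. Over $(s,x^*]$, each $\mu^j$ is absolutely continuous, with hazard rate*
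$$\lambda^j(x)=\frac{c^i(x)-\int_{x^*}^\infty D^i(y)\pi(y-x)\,dy}{G^i(x)-R^i(x)}>0,\qquad s<x<x^*.\tag{6}$$

*In either case, if $q_1\in Z^i$, then $q_1=x_{R^i}$ and $\rho^i=0$. A cascade can exist only if (1) holds.*

In a cascade, the region $(s,x^*)$ is reached with positive probability from any higher state, because the intensity measures are locally finite. In the running example, both firms are worth exactly their liquidation values throughout this region. Their values neither have kinks nor comove there.

### 5.2 The Existence Result

We need a uniform meaning for "close enough." Given $M\ge1$, call a game *$M$-regular* if $|x_{R^1}|\le M$ and, for each $i$:

- $|R^i|+|c^i|+G^i\le Mg$;
- $1/M\le-c^{i\prime}\le M$ within distance 3 of $x_{R^1}$;
- $G^i-R^i\ge1/M$ within distance $1/M$ of $x_{R^1}$.

The two players' payoff functions need not be close to each other.

**Theorem 2.** *Suppose that (1) holds, and fix $M$. There exist $\varepsilon_0,C>0$ such that every $M$-regular game with $0<\Delta\le\varepsilon_0$ has the following properties.*

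*(i) For all $\rho^1,\rho^2\in[0,\varepsilon_0^2]$ with $\rho^1\rho^2=0$, there is a cascade MPE with rents $(\rho^1,\rho^2)$.*

*(ii) Every MPE with both rents at most $\varepsilon_0^2$ is a cascade. With $\varepsilon\equiv\Delta+\sqrt{\rho^1+\rho^2}$, it satisfies*
$$N(\varepsilon)/C\le q_1-x^*\le CN(\varepsilon).\tag{7}$$

*(iii) Every cascade MPE, whatever its rents, satisfies $q_1-x^*\ge N(\Delta)/C$.*

The equilibrium with zero rents attains the lower bound in (iii), up to a constant.

**Corollary 1.** *Given $X$, $r$, and $g$, all MPEs of all games satisfying A1–A3 and $\Delta>0$ are discrete if and only if (1) fails.*

**Corollary 2.** *In the running example, let $\pi(z)=\eta z^{-1-\gamma}e^{-\beta z}$ with $\eta>0$, $\beta>1$, and $-1\le\gamma<2$. If $\gamma\le1$ and $l^1\ne l^2$, every MPE is discrete. If $\gamma>1$ and $l^2\neq l^1$ is close enough to $l^1$, there is a continuum of cascade MPEs. The infimum of $q_1-x^*$ over all cascade MPEs is then of order $|l^1-l^2|^{\gamma-1}$.*

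**Remark.** Our construction sets $S^j=(-\infty,\alpha^i]$. It satisfies Murto's (2004) refinement, $(-\infty,\alpha^i]\subset S^i$, only when $\alpha^1=\alpha^2$. This equality holds in the duopoly if monopoly multipliers are firm-specific and proportional to liquidation values. Like DGM's discreteness theorem, our results do not impose the refinement. We make no claim about downward jumps.

## Appendix A: Proofs for Sections 2–3

**Preliminaries.** Each $e^{\theta_\pm x}$ is a positive multiple of its own resolvent. Hence $e^{-rt}g(X_t)$ is of class (D) and tends to zero. Dynkin's formula then gives $R(x)=\int u(v)c(x+v)\,dv$. By F2, $u(v)=\int_{v\vee0}^\infty e^{-\Phi(z-v)}w(z)\,dz$. Fubini's theorem yields
$$R(x)=\int_{-\infty}^x\phi(x-y)\int_0^\infty w(z)c(y+z)\,dz\,dy,\qquad\text{so}\qquad H(x)=-\int_0^\infty w(z)c(x+z)\,dz.$$
By A2, $H'>0$ everywhere, $H'\ge1/C$ over $I$, and $H$ changes sign.

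For any $D$ of the form (3), with right derivative $D'$,
$$\phi\,(D/\phi)'(x)=D'(x)+\Phi D(x)=H(x)+\int_{(x,\infty)}w(y-x)\,\nu(dy).\tag{A.1}$$
Thus $D'$ has locally bounded variation and jumps by $-w(0+)\nu(\{x\})\le0$ at $x$. At a zero $q>s$ of an excess function, it follows that $D'(q\pm)=0$ and $\nu(\{q\})=0$.

**Lemma 2.** *Let $D$ have the form (3), with $D(q)=0$, and let $x\neq q$. Suppose that $\nu$ has no mass strictly between $q$ and $x$, and that $D\ge0$ near $q$ on the side of $x$. Then*
$$\frac{D(x)}{\phi(x)}\ge\int_q^x\frac{H(y)-H(q)}{\phi(y)}\,dy>0.$$
*In particular, $D(x)\ge(x-q')^2/C$ if $x,q'\in I$ and $q'$ lies weakly between $q$ and $x$.*

**Proof.** Between $q$ and $x$, the last term of (A.1) is nondecreasing. If $x>q$, then $D'(q+)\ge0$, so $D'+\Phi D\ge H-H(q)$ over $(q,x)$. If $x<q$, then $D'(q-)\le0$, and the reverse inequality holds over $(x,q)$. Divide by $\phi$ and integrate. ∎

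**Lemma 3.** *If $q\in I$ is a zero of an excess function $D$, then $D(x)\le C(x-q)^2$ over $I\cap(s,\infty)$. Moreover, $D(q+v)\le C\chi(v)$ for all $v\ge0$, where $\chi(v)\equiv e^{\theta_+v}-1-\theta_+v$.*

**Proof.** Deleting the mass of $\nu$ below $q$ raises $D$ below $q$ and leaves it unchanged above. By Lemma 2, the resulting function is nonnegative over $\mathbb R$. We may thus assume that $s=-\infty$ and that $\nu$ has compact support.

By F1, $D+R$ is then a multiple of $\phi$ plus the potential $\int u(y-\cdot)\,\nu(dy)$. Let $T$ be the exit time from $(q-2v,q+2v)$, let $y=q\pm v$, and let $\tau\equiv T\wedge\tau_y$. Optional stopping gives
$$0=D(q)\ge\mathbf E_q[e^{-r\tau}D(X_\tau)]-\mathbf E_q\int_0^\tau e^{-rt}c(X_t)\,dt.$$
Let $\mathcal G$ be the density in F1 for this interval. By the strong Markov property,
$$\mathbf E_q[e^{-r\tau_y};\tau_y<T]=\mathcal G(q,y)/\mathcal G(y,y),$$
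which tends to $2/3$ as $v\to0$. Also $\mathbf E_q\int_0^Te^{-rt}dt\le4vW(2v)\le Cv^2$. Hence $D(q\pm v)\le Cv^2$ for $v\le\delta$. For larger $v$, use $D\le k\phi+|R|\le Cg$ over $[\min I,\infty)$. ∎

Suppose that $f'$ has locally bounded variation and that $f=O(g)$ at $+\infty$. Over a compact set, the $L^1$ norm of $f(\cdot+z)-f-zf'$ is $O(z^2)$ as $z\to0$. The jump term of $\mathcal Lf$ therefore converges absolutely in $L^1_{\rm loc}$. So the distribution $\mathcal Lf$ is a measure, with atoms only at the kinks of $f$.

We have $\mathcal L\phi=r\phi$, and the resolvent identity reads $(r-\mathcal L)u(y-\cdot)=\delta_y$. Hence (3) implies
$$(\mathcal L-r)D=c(x)\,dx-\nu\quad\text{over }(s,\infty).\tag{A.2}$$

For a zero $q$ of an excess function, define
$$\kappa_q(x)\equiv c(x)-\int_q^\infty D(y)\pi(y-x)\,dy,\qquad x\le q.$$
This function is finite by Lemma 3. It is strictly decreasing because $c$ and $\pi$ are decreasing.

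**Lemma 4.** *If the zero $q$ lies outside $\operatorname{supp}\nu$, then $\kappa_q(q)\ge\sigma^2H'(q)/2$. If $q$ is a limit of such zeros, then $\kappa_q(q)\ge0$. In both cases, $J\equiv R+D1_{[q,\infty)}$ satisfies*
$$J(x)=\mathbf E_x\int_0^\infty e^{-rt}dA_t^{\bar\nu}\quad\text{for all }x,\qquad\text{where }\bar\nu\equiv1_{(q,\infty)}\nu+1_{(-\infty,q)}\kappa_q\,dx\ge0.$$

**Proof.** In the first case, $D$ is $\mathcal C^2$ near $q$. Then (A.2) gives $\kappa_q(q)=\sigma^2D''(q)/2$, and (A.1) gives $D''(q)\ge H'(q)$. The second case follows by applying Fatou's lemma to $\int D(q_n+z)\pi(z)\,dz\le c(q_n)$.

Because $J$ has no kink at $q$, (A.2) yields $(r-\mathcal L)J=\bar\nu$ over $\mathbb R$. Moreover, $J/g$ is bounded. Apply Dynkin's formula to mollifications of $J$, using the class (D) property and monotone convergence. This gives $J(x)=\int u(y-x)\,\bar\nu(dy)$ almost everywhere. The right-hand side is continuous by dominated convergence, since
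$$u(y-x)\le u(y-x_1)+u(y-x_2)+u(0)1_{[x_1,x_2]}(y)\quad\text{for }x\in[x_1,x_2].$$
Equality thus holds everywhere, and F3 concludes. ∎

**Proof of Lemma 1.** We have $(R/\phi)'=-H/\phi$. Also $R/\phi\to0$ at $-\infty$, because $\theta_->-\Phi$. With the properties of $H$ above, this proves the claims about $x_R$ and $k_0$.

Apply Lemma 4 to $D=k_0\phi-R$ at $q=x_R$. It shows that the announced value function is a nonnegative potential. This function dominates $R$, and it is attained by stopping when $X\le x_R$. ∎

**Proof of Proposition 1.** (i) The upper bound follows from $R^i\le G^i$ and the supermartingale property. For the lower bound, stop when $X\le x_{R^i}$, and use $G^i\ge V^i$ and the martingale $e^{-rt}\phi(X_t)$. Over $S^i$, player $i$ obtains $R^i$. Over $S^j$, any delay yields $G^i$. As $V^i>R^i$ above $x_{R^i}$, both $S^i$ and $Z^i$ lie in $(-\infty,x_{R^i}]$.

The process $Y^i$ is of class (D), and $\mathbf E_x[Y^i_{\tau^i(p)}]=J^i(x)$ for almost every $p$. If $x>s$ belongs to $\operatorname{supp}\mu^i$, then $\tau^i(p)\downarrow0$ as $p\downarrow0$, by F3. Hence $J^i(x)=R^i(x)$.

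(ii) As $p\uparrow1$, $\tau^i(p)\uparrow\tau_{S^i}$. Quasi-left-continuity of $X$ gives $J^i(x)=\mathbf E_x[Y^i_{\tau_{S^i}}]$ for all $x$.

Take a finite $a\ge s$ with $\mu^j((a,\infty))<\infty$. By (i), any $a>s$ qualifies. Let $x>a$, $T\equiv\tau_a$, and $A_t\equiv\int_{(a,\infty)}L^y_t\,\mu^j(dy)$. As $X$ has no downward jumps, the strong Markov property yields
$$J^i(x)=\mathbf E_x\Big[\int_0^Te^{-rt-A_t}G^i(X_t)\,dA_t+e^{-rT-A_T}J^i(a)\Big].$$
Apply this formula at $X_t$, and use $\int_0^ve^{A_t-A_v}dA_t=1-e^{-A_v}$. We obtain
$$\mathbf E_x\int_0^Te^{-rt}J^i(X_t)\,dA_t=\mathbf E_x\Big[\int_0^Te^{-rt}(1-e^{-A_t})G^i(X_t)\,dA_t+e^{-rT}(1-e^{-A_T})J^i(a)\Big].$$
All terms are finite. Adding the two identities gives
$$J^i(x)=\phi(x-a)J^i(a)+\mathbf E_x\int_0^Te^{-rt}(G^i-J^i)(X_t)\,dA_t.$$
By F1 and F3, $\mathbf E_x\int_0^Te^{-rt}dL_t^y=\phi(x-a)W(y-a)-W(y-x)$. This proves (2) over $[a,\infty)$. Taking $x$ large shows that $k^i$ does not depend on $a$ and that $k^i\ge k_0^i$. ∎

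## Appendix B: Proof for Section 4

**Proof of Proposition 2.** Lemmas 2–3 give $D(q_0)\asymp d^2$ and $D(q_0)\asymp d'^2$. With $\ell\equiv d+d'$, we thus have $d\asymp d'\asymp\ell$ and $K(d)\asymp K(d')\asymp K(\ell)$. Also $d^2\le CK(d)$.

Place the origin at $q_0$. Let $B\equiv D1_{[-d',d]}$ and $\kappa\equiv\kappa_{q_+}$. By Lemma 4, $1/C\le\kappa\le C$ over $[-d',d]$.

**Step 1: A moment identity.** By (A.2), $(\mathcal L-r)B=\kappa\,dx-\nu$ over $(-d',d)$. Integrate $x$ against both sides. The atom at $0$ contributes nothing. Neither does $B''$, because $B$ and $B'$ vanish at both endpoints. For each jump size $z$,
$$\int_{-d'}^dx\,[B(x+z)-B(x)-zB'(x)]\,dx=\int_0^{z\wedge\ell}(z-v+d')B(v-d')\,dv.$$
Let $Q$ be the integral of this expression against $\pi(z)\,dz$. Then
$$\int_{-d'}^dx\kappa(x)\,dx=Q-\int_{-d'}^d(b+rx)B(x)\,dx=Q+O(d^3).\tag{B.1}$$

**Step 2: The size of $Q$.** By Lemma 3, $B(v-d')\le Cv^2$. Hence
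$$Q\le C\int(z+\ell)(z\wedge\ell)^3\pi(z)\,dz\le C\ell K(\ell).$$
For $v\le z\wedge d'$, Lemma 2 gives $B(v-d')\ge v^2/C$, and $z-v+d'\ge z\vee d'$. Hence
$$Q\ge\frac1C\int(z\vee d')(z\wedge d')^3\pi(z)\,dz=\frac{d'K(d')}C.$$
Therefore $Q\asymp dK(d)$.

**Step 3: The lower bound.** If $\int_0^1z\pi(z)\,dz=\infty$, then $d^2=o(K(d))$. Because $\kappa$ is decreasing, (B.1) gives, for $d\le\delta$,
$$\frac{\kappa(0)}2(d^2-d'^2)\ge\int_{-d'}^dx\kappa(x)\,dx\ge\frac{dK(d)}C.$$
This is the first inequality in (5).

**Step 4: The upper bound.** Monotonicity of $\kappa$ and (B.1) also give
$$\frac{\kappa(-d')}2(d^2-d'^2)\le CdK(d)+d\int_0^d[\kappa(-d')-\kappa(d-t)]\,dt.\tag{B.2}$$
The last integral carries the influence of all higher thresholds. By Lemma 3 and the monotonicity of $\pi$,
$$\begin{aligned}\kappa(-d')-\kappa(d-t)&\le C\ell+C\int_0^\infty\chi(v)[\pi(v+t)-\pi(v+\ell)]\,dv\\&=C\ell+C\int_0^\infty[\chi((z-t)^+)-\chi((z-\ell)^+)]\pi(z)\,dz\\&\le C\ell+C\int_t^\infty\chi'(z)(z\wedge\ell)\pi(z)\,dz.\end{aligned}$$
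Integrating over $t\in(0,d)$ gives at most $C\ell^2+C\int\chi'(z)(z\wedge\ell)^2\pi(z)\,dz$. This is at most $CK(d)$, because $\chi'(z)\le Cz$ for $z\le1$ and $\int_1^\infty e^{\theta_+z}\pi(z)\,dz<\infty$. Thus (B.2) yields the first inequality in (4).

Finally, $K(d)=o(d)$, so $d'\ge d/2$ for $\delta$ small. Over $[d/2,d]$, $v/K(v)$ lies within a factor 2 of $d/K(d)$. The integral inequalities follow, the one in (4) being trivial if $d'\ge d$. ∎

## Appendix C: Proofs for Section 5

### Proof of Theorem 1

Let $Z\equiv Z^1\cup Z^2$ and $Z^*\equiv Z^1\cap Z^2$. Both are closed in $(s,\infty)$ and bounded above.

**Step 1: Alternation.** Lemma 2 and Proposition 1 imply:

> (P) The open interval between any two points of $Z^i$ has positive $\nu^j$-mass, and hence contains a point of $Z^j$.

Every accumulation point of $Z$ in $(s,\infty)$ therefore lies in $Z^*$. In each component $O$ of $(s,\infty)\setminus Z^*$, the set $Z$ is locally finite and alternates between the players.

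If $O$ meets $Z$ and has an endpoint $p\in Z^*$, then $Z\cap O$ accumulates at $p$. Otherwise $p$ and the nearest point of $Z\cap O$ would violate (P).

If $q_1\equiv\max Z$ belongs to $Z^i$, then (2) gives $k^i\phi(q_1)=R^i(q_1)$. By Lemma 1, $k^i=k_0^i$ and $q_1=x_{R^i}$. As $\Delta>0$, we have $q_1\notin Z^*$. If $Z^*$ is empty, the MPE is discrete.

**Step 2: Necessity of (1).** Otherwise, let $x^*\equiv\max Z^*$. By Step 1, $Z\cap(x^*,\infty)$ is an alternating sequence $q_n\downarrow x^*$. By (P), each $q_n$ with $n\ge2$ is an atom.

Let $d_n\equiv q_n-q_{n+1}$. For $n_0$ large, summing (4) gives
$$\int_{d_n}^{d_{n_0}}\frac{v\,dv}{K(v)}\le C(q_{n_0}-x^*)\qquad\text{for all }n>n_0.$$
As $d_n\to0$, $N$ is finite. Thus (1) holds, and (5) is available.

**Step 3: Indifference persists below $x^*$.** Suppose that $(s,\infty)\setminus Z^*$ has another component $O$, with right endpoint $p\in Z^*$. If $O$ met $Z$, points of $Z$ would increase to $p$ with gaps tending to zero. This contradicts (5), by which a small gap exceeds the one below it.

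So $O\cap Z=\emptyset$. Then (P) forces $O=(s,p)$, and both intensities vanish over $O$. By Lemma 2, both ratios $D^i/\phi$ are bounded away from zero near $s$.

- If $s=-\infty$, this contradicts $D^i=O(g)=o(\phi)$.
- If $s\in S^i$, it contradicts $D^i(s)=0$, because (2) holds at $s$.

Hence $Z^*=(s,x^*]$.

Over $(s,x^*)$, (A.2) now shows that $\nu^j$ has density $\kappa^i_{x^*}$, which is positive by Lemma 4. As $\nu^j=(G^i-R^i)\mu^j$ there, we must have $s\ge\alpha^i$. Finally, $\nu^j(\{x^*\})=0$ because $D^i(x^*)=0$. This proves (6). ∎

### Proof of Theorem 2

Take $I\equiv[x_{R^1}-2,x_{R^1}+2]$. In any MPE, $k^i$ is bounded in terms of $M$, because $J^i\le G^i$. All constants are therefore uniform over $M$-regular games. We reduce $\varepsilon_0$ as needed.

**Step 1: The thresholds.** Fix rents as in (i). Let $k^i\equiv k_0^i+\rho^i$ and $q_1\equiv\max\{x_{R^i}:\rho^i=0\}$. Let $i_1$ be the player attaining this maximum, and let $i_n$, $n\ge0$, alternate between the players. Set
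$$D_n\equiv k^{i_n}\phi-R^{i_n},\qquad n=0,1.$$
These are excess functions over $\mathbb R$. We have $D_1(q_1)=0$ and, by Lemmas 2–3, $D_0(q_1)\asymp\varepsilon^2$.

For $n\ge1$, define
$$a_n\equiv\min_{x\in[q_n-1,q_n)}\frac{D_{n-1}(x)}{W(q_n-x)},\qquad D_{n+1}\equiv D_{n-1}-a_nW(q_n-\cdot).$$
Let $q_{n+1}$ be a minimizer, and let $d_n\equiv q_n-q_{n+1}$. We check by induction that:

- $D_{n-1}$ and $D_n$ are excess functions over $\mathbb R$, with $D_n(q_n)=0$;
- $0<D_{n-1}(q_n)\le C\varepsilon^2$ and $|q_n-x_{R^1}|\le1$.

Given these properties, the ratio is nonnegative and diverges as $x\uparrow q_n$, so the minimum exists. The function $D_{n+1}$ is nonnegative over $[q_n-1,\infty)$ and vanishes at $q_{n+1}$. Lemma 2 gives $d_n^2\le CD_{n-1}(q_n)<1$, so the minimizer is interior. By Lemma 2 again, $D_{n+1}>0$ over $(-\infty,q_n]\setminus\{q_{n+1}\}$. Thus $D_{n+1}$ is an excess function, and $q_{n+1}$ is the unique minimizer of the ratio over $(-\infty,q_n)$.

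For $n=1$, Lemmas 2–3 give $d_1\asymp\varepsilon$. For $n\ge2$, Proposition 2 applies to $D_{n+1}$ at $q_{n-1}>q_n>q_{n+1}$. It gives
$$d_n<d_{n-1},\qquad d_{n-1}\asymp N(d_{n-1})-N(d_n).\tag{C.1}$$
Hence $q_1-q_{n+1}\le d_1+CN(d_1)$, which is small with $\varepsilon_0$. Moreover, $0<D_n(q_{n+1})\le Cd_n^2\le Cd_1^2$ by Lemmas 2–3. These bounds do not depend on $n$, which closes the induction.

Let $x^*\equiv\lim q_n$. Summing (C.1) yields
$$q_1-x^*\asymp N(d_1)\asymp N(\varepsilon).\tag{C.2}$$

By Lemma 3, we can fix $h\in(0,1/M)$, independently of small $\varepsilon_0$, such that
$$G^i-k^i\phi\ge\frac1{2M}\quad\text{over }U\equiv[x_{R^1}-h,x_{R^1}+h]\tag{C.3}$$
whenever $\rho^i\le\varepsilon_0^2$. We may assume that $x_{R^2}$ and all $q_n$ lie within $h/2$ of $x_{R^1}$. In particular, $\alpha^1\vee\alpha^2<x^*$.

**Step 2: The strategies.** The inequalities $D_n(x^*-1)\ge0$ imply $\sum a_n<\infty$. Thus the functions $D_n$ with $i_n=i$ decrease to an excess function $\tilde D^i$, with measure $\sum_{i_n=j}a_n\delta_{q_n}$. It vanishes at each $q_n$ with $i_n=i$, and hence at $x^*$.

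Apply Lemma 4 to $\tilde D^i$ at $x^*$. The function $\hat J^i\equiv R^i+\tilde D^i1_{[x^*,\infty)}$ is the potential of
$$\bar\nu^j\equiv\sum_{i_n=j}a_n\delta_{q_n}+1_{(-\infty,x^*)}\kappa^i_{x^*}\,dx\ge0.$$
Define
$$S^j\equiv(-\infty,\alpha^i],\qquad\mu^j\equiv\frac{\bar\nu^j}{G^i-\hat J^i}\ \text{ over }(\alpha^i,\infty).$$
By A3 and (C.3), $\mu^j$ is a nonnegative Radon measure.

**Step 3: Verification.** Let $\hat Y^i$ be defined like $Y^i$, with $\hat J^i$ in place of $R^i$. It is of class (D). By Lemma 4,
$$e^{-rt}\hat J^i(X_t)+\int_0^te^{-rv}dA_v^{\bar\nu^j}$$
is a martingale. Before $\tau_{S^j}$, we have $dA^{\bar\nu^j}=(G^i-\hat J^i)(X)\,dA^{\mu^j}$. Integration by parts then shows that $\hat Y^i$ is a $\mathbf P_x$-martingale up to $\tau_a$, for $\alpha^i<a<x$.

As $a\downarrow\alpha^i$, $\tau_a\uparrow\tau_{S^j}$. From $\tau_{S^j}$ on, $\hat Y^i$ is constant, because $\hat J^i=G^i$ over $S^j$. Hence $\mathbf E_x[\hat Y^i_\tau]=\hat J^i(x)$ for all $x$ and all stopping times $\tau$. That is,
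$$\mathbf E_x[Y^i_\tau]=\hat J^i(x)-\mathbf E_x\big[e^{-r\tau}\Lambda^j_{\tau-}(\hat J^i-R^i)(X_\tau)\big]\le\hat J^i(x).$$
Under $(\mu^i,S^i)$, player $i$ concedes only in $\operatorname{supp}\mu^i\cup S^i$, where $\hat J^i=R^i$. This strategy therefore attains the bound. We have an MPE with the prescribed rents and with $x^*\in Z^1\cap Z^2$. This proves (i).

**Step 4: All equilibria with small rents.** Consider an MPE with both rents at most $\varepsilon_0^2$. If $Z\ne\emptyset$, then Theorem 1 and (2) give $\rho^1\rho^2=0$ and $\max Z=\max\{x_{R^i}:\rho^i=0\}$.

We claim that its thresholds then form an initial segment of the sequence in Step 1. Suppose that they agree up to $q_n$, with masses $a_1,\dots,a_{n-1}$, and that there is a next threshold $q'$. Let $a'\equiv\nu^{i_n}(\{q_n\})$. The function $D_{n-1}-a'W(q_n-\cdot)$ agrees with $D^{i_{n+1}}$ over a neighborhood of $[q',\infty)$. By Lemma 2, it is positive below $q'$. Hence $a'=a_n$ and $q'=q_{n+1}$, which proves the claim.

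For a cascade, (7) now follows from (C.2). It remains to rule out a discrete MPE.

In a discrete MPE, both intensities are finite over $(s,\infty)$, by (C.3) and $\sum a_n<\infty$. So (2) holds at $s$ if $s$ is finite. If $s\in S^j$, then $G^i(s)=J^i(s)\le k^i\phi(s)$, which excludes $s\in U$. Thus $s<x_{R^1}-h$. The set $Z$ must then be finite, since it would otherwise accumulate at $x^*>s$. Two cases remain.

- Suppose that $Z=\emptyset$. Then $J^i=k^i\phi$ over $(s,\infty)$, so $s$ is finite because $J^i=O(g)$. If $s\in S^j$, then $k^j\phi(s)=R^j(s)$. This forces $s=x_{R^j}\in U$, a contradiction.
- Suppose that $\min Z=q_n\in Z^i$. As in Step 3 of the proof of Theorem 1, $s$ is finite and $s\notin S^i$. Hence $s\in S^j$ and $D^j(s)=0$. Lemma 2 gives $D^j(q_n)\ge h^2/C$. For $\varepsilon_0$ small, this contradicts $D^j(q_n)=D_{n-1}(q_n)\le C\varepsilon^2$.

This proves (ii).

**Step 5: The lower bound.** Consider any cascade, with $q_1=x_{R^i}$. Let $\delta\le1$ be as in Proposition 2. If $q_1-x^*\ge\delta$, there is nothing to prove, because $N(\Delta)\le\delta$ for $\varepsilon_0$ small.

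Otherwise, all thresholds lie in $I$ and all gaps are at most $\delta$. By Lemmas 2–3,
$$Cd_1^2\ge D^j(q_1)\ge k_0^j\phi(q_1)-R^j(q_1)\ge\Delta^2/C.$$
Summing (4) gives $q_1-x^*\ge N(d_1)/C\ge N(\Delta)/C$. This proves (iii). ∎

### Proof of Corollaries 1–2

The running example is $M$-regular, for a fixed $M$, whenever $l^2$ is close to $l^1$. The same holds with profits $e^{\theta_+X}$ in place of $e^X$, and this variant is admissible for any given $X$, $r$, and $g$. Corollary 1 then follows from Theorems 1–2.

For the density in Corollary 2, as $d\to0$,
$$K(d)\asymp\begin{cases}d^2&\text{if }\gamma<1,\\ d^2\ln(1/d)&\text{if }\gamma=1,\\ d^{3-\gamma}&\text{if }\gamma>1.\end{cases}$$
Thus $N$ is finite exactly when $\gamma>1$, in which case $N(d)\asymp d^{\gamma-1}$. Theorems 1–2 give the result. ∎
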